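# Identifying tumor clones when the strength of the noise is only bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-coverage single-cell sequencing can be modelled by destructive noise, which erases every one of the mutation matrix with the same probability $p$. We ask what can be recovered when the erasures are still independent, but their probabilities are unknown, vary from entry to entry, and are only bounded by $p$.

We consider $m$ cells and $n$ mutations. Each clone holds at least a fixed fraction $\sigma$ of the cells, and each mutation cluster at least a fixed fraction of the mutations. Write $\sigma m(1-p)=a\ln m$ and $n=\lceil m^b\rceil$. We determine, up to its boundary, the set of pairs $(a,b)$ for which the clones of all such instances can be recovered exactly with high probability as $m\to\infty$. For $a<1/2$ this is impossible however fast $n$ grows, although uniform noise has no such barrier. For $a>1/2$, $m^2$ mutations suffice. The full region is described by an extremal problem for polynomials, and for $a\ge0.86$ it reduces to $b>\max\{1,2-a\}$.

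A polynomial-time algorithm succeeds in the whole region. Its score interpolates between the union of the rows of a clone and their parity.

# Chapter 1. Introduction

This Chapter motivates our question (Section 1.1), fixes the data model (Section 1.2) and describes the rest of the work (Section 1.3).

## 1.1 Introduction to the question

At low coverage, most single-nucleotide variations of a cell are missed, while false positives are rare. Building on the data model of SBMClone [2], Benfatti [1] formalizes this as destructive noise of strength $p$. He associates with a set $S$ of cells the itemset $x(S)$ of all mutations seen in it, and shows that the expected density of this itemset is $(1-p)/(1-p^{|S|})$ when $S$ lies in one clone, and smaller otherwise.

This formula needs all entries to share the same $p$, whereas real coverage changes with the cell and with the locus. Another observation of [1] needs no such assumption: $x(S)$ never contains a mutation that all cells of $S$ lack. It is then natural to ask:

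> If we only know that the noise is destructive and that its strength never exceeds $p$, when can the clones be recovered?

One might expect weaker noise to be harmless. To see why it is not, take an ancestor clone of $s$ cells and one descendant clone. A fraction $p^s$ of their shared mutations can be missed in all the ancestor cells, and these mutations look private to the descendant. One more ancestor cell, if well covered, shows many of them. A poorly covered descendant cell shows only a fraction $1-p$ of the truly private mutations. Counting the mutations outside $x(S)$ is therefore misleading once $p^s\gg1-p$.

We will prove that the actual limit lies at half as many cells as this argument suggests. To reach it, one must ask whether a mutation was seen an even or an odd number of times.

## 1.2 Data model

Let $C$ be a set of $m$ cells and $V$ a set of $n$ mutations. The true matrix is $X=[x_{ij}]\in\{0,1\}^{C\times V}$. Its *clones* $C_1,\dots,C_h$ are the classes of equal rows, and its *mutation clusters* are the classes of equal columns. We do not assume that $X$ comes from a tree. Let $\bar p=1-p$.

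**Definition 1.2.1** (Bounded destructive noise)**.** The binary matrix $D=[d_{ij}]$ is affected by *destructive noise of strength at most $p$* if its entries are independent and $\mathbb P[d_{ij}=1]=\pi_{ij}x_{ij}$, for arbitrary unknown $\pi_{ij}\in[\bar p,1]$.

**Definition 1.2.2** (Admissible instance)**.** Fix $\sigma,\gamma\in(0,1/2)$. The pair $(X,\pi)$ is *admissible* if every clone has at least $\sigma m$ cells and every mutation cluster has at least $\gamma n$ mutations.

Thus $\sigma$ plays the role of the minimum support. For $S\subseteq C$, let $x(S)$ and $x^*(S)$ be the sets of mutations having a one in some row of $S$, in $D$ and in $X$ respectively. We fix $a,b>0$ and set

$$L=\ln m,\qquad \bar p=\frac{aL}{\sigma m},\qquad n=\lceil m^b\rceil .$$

A mutation is then seen, in expectation, at least $aL$ times in each clone that carries it. Throughout, $m$ is large, asymptotic notation is uniform over admissible instances, and $0^0=1$.

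## 1.3 Outline

Chapter 2 states the threshold, and Chapter 3 compares it with earlier results. Chapter 4 develops a score and an algorithm that attain it. Chapter 5 proves the matching impossibility result, and Chapter 6 concludes.

# Chapter 2. Bounded noise and clone reconstruction

In this Chapter we state the main result (Section 2.1) and derive its explicit consequences (Section 2.2).

## 2.1 The threshold

Let $\mathbb U$ be the closed unit disk. For $z\in\mathbb C$ define

$$B(z)=a(1-\operatorname{Re}z),\qquad F(z)=\frac b2+\frac a2\left(1-|z|^2\right),\qquad W(z)=\max\{B(z),F(z)\}.$$

The functions $B$ and $F$ will govern the bias and the fluctuations of a score that gives weight $z^N$ to a mutation seen $N$ times.

**Definition 2.1.1** (Recovery exponent)**.** Let $\Phi(a,b)$ be the infimum of $-t^{-1}\ln|g(u)|$ over all $t>0$, all $u\in[-1,0]$ and all complex polynomials $g$ with $|g|\le e^{-tW}$ on $\mathbb U$. The *recovery exponent* is

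$$T(a,b)=\min\left\{2a,\ b,\ \frac{a+b}2,\ \Phi(a,b)\right\}.$$

**Theorem 2.1.1.** *Consider admissible instances affected by destructive noise of strength at most $p$.*

1. *If $T(a,b)>1$, a polynomial-time algorithm, depending on $\sigma,\gamma,a,b$, returns the clones of every such instance with probability $1-o(1)$. It also returns the inclusions among their mutation sets.*
2. *If $T(a,b)<1$, every algorithm fails to return the clones with probability at least $1/2-o(1)$ on some such instance with two clones. If $a<1/2$, this holds for any sequence $n\to\infty$.*

Notice that $T>0$ and $T(ca,cb)=c\,T(a,b)$ for $c>0$. Hence the theorem leaves out exactly one point on each ray from the origin.

## 2.2 Explicit form

**Proposition 2.2.1.** *The recovery exponent has the following properties.*

1. *If $a>1/2$ and $b>\max\{1,1/a\}$, then $T>1$.*
2. *If $a\ge0.86$, then $T>1$ for $b>\max\{1,2-a\}$, and $T<1$ for $b<\max\{1,2-a\}$.*
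3. *If $1/2<a<4/7$, then $\Phi<1$ for some $b>2-a$. The term $\Phi$ therefore cannot be dropped.*

*Proof.* (1) The first three terms of $T$ exceed one, and $\Phi\ge\min_{[-1,0]}W$. If $a>1$, then $B>1$ on $[-1,0]$. Otherwise let $u_0=1-1/a$. We have $B>1$ on $[-1,u_0)$, and $F\ge F(u_0)=1+(b-1/a)/2>1$ on $[u_0,0]$.

(2) The second claim is immediate. For the first we only need $\Phi>1$. Since $\ln|g|$ is subharmonic, for $u\in(-1,0]$ the quantity $-t^{-1}\ln|g(u)|$ is at least the Poisson integral at $u$ of

$$W(e^{i\theta})=\max\{a(1-\cos\theta),\,b/2\}.$$

This function and the Poisson kernel are both even and nondecreasing on $[0,\pi]$. By Chebyshev's integral inequality, the Poisson integral is at least the plain average. The case $u=-1$ follows by continuity. Splitting the average at $\theta=\pi/3$ and using $b\ge2-a$,

$$\Phi\ge\frac b6+\left(\frac23+\frac{\sqrt3}{2\pi}\right)a\ge\frac13+\left(\frac12+\frac{\sqrt3}{2\pi}\right)a>1 .$$

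(3) Let $\tau=b/(2a)-5/4$, which lies in $(0,1)$ for $b$ near $2-a$. The function $v(z)=F(z)+a(\operatorname{Re}z+\tau)^2$ is harmonic, and $v\ge F$. On the unit circle $v-B=a(\operatorname{Re}z+\tau+1/2)^2\ge0$. By the maximum principle, $v\ge W$ on $\mathbb U$.

Write $v=\operatorname{Re}q$ with $q$ a polynomial. Take $t=1$ and $u=-\tau$, and let $g$ run through Taylor polynomials of $e^{-q}$, rescaled by factors tending to one. This gives

$$\Phi\le v(-\tau)=\frac{a+b}2-\frac{a\tau^2}2,$$

which is less than one for $b$ close enough to $2-a$. □

# Chapter 3. Previous works

Here we review the closest results on block models (Section 3.1) and the origin of our tools (Section 3.2). Section 3.3 summarizes what is new.

## 3.1 Block models

With uniform noise, $D$ is a bipartite stochastic block model. For well-separated blocks and $n$ much larger than $m$, exact recovery of the rows under the condition $mn\bar p^2\gtrsim\ln m$ is obtained by Ndaoud, Sigalla and Tsybakov [3] and by Braun and Tyagi [4]. Qing [5] allows the probabilities to be multiplied by a row factor and a column factor, under conditions that worsen with the spread of these factors.

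Probabilities that are only bounded from below belong to the semirandom tradition of Feige and Kilian [6]. Bhaskara et al. [7] study spectral bisection under this assumption. In the symmetric two-community model, monotone changes do not move the exact recovery threshold, although they do move the partial recovery threshold; see Moitra, Perry and Wein [8].

Cheng and Ge [9] complete a matrix whose entries are revealed with at least a given probability. Their observer also sees true zeros, which never happens here. Hsieh, Natarajan and Dhillon [10] observe only ones, at a uniform rate.

## 3.2 Unseen species, relaxations and cuts

Alternating weights for estimating what was never observed go back to Good and Toulmin [11]. Complex analysis was used to design such weights for population recovery by Moitra and Saks [12], by Polyanskiy, Suresh and Wu [13], and by De, O'Donnell and Servedio [14]. From [13] we take the principle that the dual of the best linear score gives a two-point lower bound, and the use of generating functions to construct it.

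Our initial clustering uses the max-norm [15] and the Grothendieck argument of Guédon and Vershynin [16]. It is cleaned by a maximum closure computation [17]. Combining a semidefinite program with minimum cuts on semirandom inputs is an idea of Makarychev, Makarychev and Vijayaraghavan [18].

## 3.3 General considerations

None of these results gives exact recovery under Definition 1.2.1 in our regime. To our knowledge, the barrier at $a=1/2$, the exponent $T$ and the score that attains it are new. Unlike in the symmetric two-community model, raising the probabilities here moves the exact recovery threshold. The threshold moves further if the changes may depend on the outcome of the noise (Section 5.2).

# Chapter 4. Proposed algorithm

This Chapter proves part 1 of Theorem 2.1.1. Section 4.1 builds a score that compares a cell with a known clone. Section 4.2 finds the reference cells that the score needs, and Section 4.3 discusses the running time.

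## 4.1 A signed score

**Definition 4.1.1** (Covered count)**.** Let $s_0=\lfloor(1-L^{-1/5})\sigma m\rfloor$. A *covered count* is a sum of at most $m$ independent Bernoulli variables, at least $s_0$ of which have mean at least $\bar p$.

For a random variable $Y$ we write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

**Lemma 4.1.1.** *Uniformly over covered counts $N$ and complex $w$ with $|w|\le1-2\bar p$,*

$$|\mathbb E\,w^N|\le m^{-B(w)+o(1)},\qquad \|w^N\|_2\le m^{b/2-F(w)+o(1)} .$$

*Proof.* The expectation is a product of factors $1-\alpha+\alpha w$ with $\alpha\in[0,1]$, each of modulus at most one. If $\alpha\ge\bar p$, convexity in $\alpha$ bounds the modulus by $\max\{|w|,|p+\bar pw|\}$. This equals $|p+\bar pw|$, because $|p+\bar pw|\ge1-2\bar p$. Moreover,

$$|p+\bar pw|^2\le\exp\left(-2\bar p(1-\operatorname{Re}w)+4\bar p^2\right).$$

Since $s_0\bar p=(a-o(1))L$ and $s_0\bar p^2=o(1)$, the first bound follows. The second is obtained by applying the first to $|w|^2$. □

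The weight $0^N$, which tests membership in $x(S)$, has the smallest fluctuation bound. The weights close to the parity $(-1)^N$ have the smallest bias bound. The next function is close to each of them in the appropriate sense.

**Proposition 4.1.2.** *There is $f:\{0,\dots,m\}\to\mathbb R$ with $f(0)=1$ such that, for all covered counts $N$,*

$$|\mathbb Ef(N)|\le m^{-T+o(1)},\qquad \|f(N)\|_2\le m^{b/2-T+o(1)},\qquad \max|f|\le m^{b-T+o(1)} .$$

*Proof.* If $a>b$, take $f(N)=0^N$ and apply Lemma 4.1.1. Assume then that $a\le b$.

Taking $t=L$ in Definition 2.1.1, every polynomial $g$ satisfies

$$\left|\int_{-1}^0g(u)\,du\right|\le m^{-\Phi}\max_{\mathbb U}\,m^{W}|g| .$$

By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on $\mathbb U$ such that

$$\int g\,d\nu=\int_{-1}^0g(u)\,du\ \text{ for all polynomials }g,\qquad \int m^{-W}d|\nu|\le m^{-\Phi}.$$

Let $\nu_F$ be the restriction of $\nu$ to $\{F\ge B\}$, and let $\nu_B=\nu-\nu_F$. Both $\int m^{-F}d|\nu_F|$ and $\int m^{-B}d|\nu_B|$ are at most $m^{-\Phi}$.

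Let $\rho=1-1/L$ and $\phi_z(N)=\frac d{dz}(\rho z)^N$. Then $\int\phi_z(N)\,d\nu(z)=0^N-(-\rho)^N$, so we can define

$$f(N)=\underbrace{0^N-\int\phi_z(N)\,d\nu_F(z)}_{(*)}=\underbrace{(-\rho)^N+\int\phi_z(N)\,d\nu_B(z)}_{(**)} .$$

Clearly $f(0)=1$. By Cauchy's formula,

$$\phi_z(N)=\frac{2L}{2\pi}\int_0^{2\pi}e^{-i\theta}w_\theta^N\,d\theta,\qquad w_\theta=\rho\left(z+\frac{e^{i\theta}}{2L}\right).$$

For $z\in\mathbb U$ we have $|w_\theta|\le1-1/(2L)\le1-2\bar p$ and $|w_\theta-z|\le2/L$. Since $B$ and $F$ are Lipschitz on $\mathbb U$, Lemma 4.1.1 gives

$$|\mathbb E\phi_z(N)|\le m^{-B(z)+o(1)},\qquad \|\phi_z(N)\|_2\le m^{b/2-F(z)+o(1)},\qquad |\phi_z|\le2L .$$

Therefore

$$\begin{aligned}
|\mathbb Ef(N)|&\le m^{-2a+o(1)}+m^{-\Phi+o(1)} &&\text{by }(**),\\
\|f(N)\|_2&\le m^{b/2-(a+b)/2+o(1)}+m^{b/2-\Phi+o(1)} &&\text{by }(*),\\
\max|f|&\le1+2L\,m^{b-\Phi} &&\text{by }(*)\text{ and }F\le b .
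\end{aligned}$$

The definition of $T$ yields the three bounds, and taking the real part of $f$ preserves them. □

If $T>1$, we can thus fix $0<\varepsilon<T-1$ and find $f$ such that, for all covered counts,

$$f(0)=1,\quad |\mathbb Ef(N)|\le m^{-1-\varepsilon},\quad \mathbb Ef(N)^2\le m^{b-2-\varepsilon},\quad \max|f|\le m^{b-1-\varepsilon}. \tag{4.1}$$

**Remark.** For $a<1$ any such $f$ takes negative values, since a covered count can vanish with probability $m^{-a+o(1)}$. For $1/2<a\le1$ and $b>1/a$, Lemma 4.1.1 shows that $f(N)=(-r)^N$ satisfies (4.1) for some $\varepsilon>0$, if $r$ is slightly above $1/a-1$.

Call a set of mutations *balanced* if it contains at least $\gamma n/3$ mutations of every cluster. Fix a balanced set $V''$.

**Definition 4.1.2** (Reference and signed score)**.** A set $R\subseteq C$ is a *reference* for the clone $C_t$ if $x^*(R)=x^*(C_t)$ and $|R\cap C_t|>s_0$. The *signed score* of a cell $c$ against $R$ is

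$$Z(c,R)=\sum_{j\in V''}d_{cj}\,f(N_j),\qquad N_j=\sum_{i\in R\setminus\{c\}}d_{ij}.$$

**Proposition 4.1.3.** *Let $b>1$ and let $f$ satisfy (4.1). Fix a cell $c$ and a reference $R$ for $C_t$. With probability $1-o(1/m)$, we have $Z(c,R)\le2n/m$ if and only if $x^*(\{c\})\subseteq x^*(C_t)$.*

*Proof.* Write $Z=Z_{\rm in}+Z_{\rm out}$, according to whether $j\in x^*(C_t)$.

If $j\in x^*(C_t)$, then $N_j$ is a covered count independent of $d_{cj}$. By (4.1) and $n\ge m^b$, the independent terms of $Z_{\rm in}$ are bounded by $m^{-\varepsilon}n/m$. Their sum has mean at most $n/m$ in absolute value, and variance at most $m^{-\varepsilon}(n/m)^2$. By Bernstein's inequality, $|Z_{\rm in}|\le2n/m$ except with probability $2e^{-m^\varepsilon/4}$.

If $j\notin x^*(C_t)$, then $N_j=0$ and the term equals $d_{cj}$. Hence $Z_{\rm out}=0$ when $x^*(\{c\})\subseteq x^*(C_t)$. Otherwise $c$ carries a whole cluster outside $x^*(C_t)$. By Chernoff's bound, $Z_{\rm out}\ge\gamma n\bar p/6>4n/m$ except with probability $e^{-\gamma n\bar p/24}$. □

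## 4.2 Finding the references

A single well-covered cell with extra mutations can flip the signs in the score, so an approximate clustering is not yet a reference. We first compute such a clustering, and then purify each cluster by shrinking its itemset.

Let $\|Y\|_{\max}$ be the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all factorizations $y_{ij}=\langle u_i,v_j\rangle$. The distance between two rows is the sum of their absolute differences.

---

**Algorithm 1: CLUSTER_SIGNED**

**Input:** mutation matrix $D$. **Output:** partition of the cells.

1. Split $V$ into $V'$ and $V''$ by fair coins. Let $\Delta=\gamma n/3$ and $\kappa=L^{1/4}n/m$.
2. Find $Y\in\mathbb R^{C\times V'}$ minimizing $\sum y_{ij}$ subject to $d_{ij}\le y_{ij}\le1$ and $\|Y\|_{\max}\le\sigma^{-1/2}$.
3. Call a cell *central* if at least $\sigma m/2$ rows of $Y$ are within $\Delta/10$ of its row.
4. Join two central cells if their rows are within $\Delta/2$. Let $S_1,S_2,\dots$ be the connected components.
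5. For each $t$, let $R_t$ minimize $|x(S)\cap V'|-\kappa|S|$ over $S\subseteq S_t$.
6. Compute $f$ satisfying (4.1), and label each cell $c$ with $\{t:Z(c,R_t)\le2n/m\}$.
7. Return the classes of cells with equal labels.

---

Both $V'$ and $V''$ are balanced with probability $1-o(1)$, and we condition on such a split. In the next two lemmas, all matrices, clusters and itemsets are restricted to $V'$. They only require $a>0$ and $b>1$.

**Lemma 4.2.1.** *With probability $1-o(1)$ there are exactly $h$ components and, after renumbering, $|S_t\triangle C_t|=O(mL^{-1/2})$ for all $t$.*

*Proof.* For the analysis, keep each one of $D$ with probability $\bar p/\pi_{ij}$. This gives $D^0\le D$ with independent entries of mean $\bar px_{ij}$. Let $M=\bar pX-D^0$.

For fixed sign vectors $\alpha,\beta$, Bernstein's inequality gives $\alpha^{\mathsf T}M\beta\le4n\sqrt{\bar pm}$ except with probability $e^{-5n}$. There are at most $4^n$ such pairs, so with probability $1-o(1)$ the bound holds for all of them. Grothendieck's inequality (see [16]) states that, for all real matrices $M$ and $Y'$,

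$$|\langle M,Y'\rangle|\le2\,\|Y'\|_{\max}\,\max_{\alpha,\beta}\alpha^{\mathsf T}M\beta .$$

Apply it to $y'_{ij}=1-y_{ij}$, which vanishes wherever $D^0$ has a one. We obtain

$$\sum x_{ij}(1-y_{ij})=\bar p^{-1}\langle M,Y'\rangle=O(mnL^{-1/2}).$$

The matrix $X$ is feasible in line 2, since it has $h\le1/\sigma$ distinct rows and so $\|X\|_{\max}\le\sqrt h$. Thus $\sum y_{ij}\le\sum x_{ij}$, and

$$\sum|y_{ij}-x_{ij}|=2\sum x_{ij}(1-y_{ij})+\sum y_{ij}-\sum x_{ij}=O(mnL^{-1/2}).$$

Call a cell *good* if its rows in $Y$ and $X$ are within $\Delta/20$. All but $O(mL^{-1/2})$ cells are good, so every good cell is central. Every central cell is within $\Delta/10$ of a good cell, hence within $3\Delta/20$ of a row of $X$. Distinct rows of $X$ are at least $\Delta$ apart. Two central cells are therefore joined exactly when they are near the same row of $X$. Each component contains all the good cells of one clone, and no other good cell. □

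**Lemma 4.2.2.** *With probability $1-o(1)$, each $R_t$ is a reference for $C_t$.*

*Proof.* Consider a set $U$ of $k\ge1$ cells from one clone, and a cluster $V_v$ carried by that clone. Each mutation of $V_v$ lies in $x(U)$ independently, with probability at least $1-p^k\ge\frac12\min\{k\bar p,1\}$. By Chernoff's bound,

$$|x(U)\cap V_v|\ge\frac{\gamma n}{12}\min\{k\bar p,1\} \tag{4.2}$$

except with probability $\exp(-\gamma n\min\{k\bar p,1\}/48)$. This is at most $m^{-3k}$, because $\min\{k\bar p,1\}\ge k/m$ and $b>1$. By a union bound, we may assume (4.2) for all $U$ and $V_v$, together with the conclusion of Lemma 4.2.1.

Comparing $R_t$ with $S_t$ in line 5 gives $\kappa|S_t\setminus R_t|\le n$. Hence $|R_t\cap C_t|\ge\sigma m-O(mL^{-1/4})>s_0$.

Let $U_0$ be the set of cells of $R_t$ that carry a mutation outside $x^*(C_t)$. Then $|U_0|=O(mL^{-1/2})$. Suppose that $U_0\ne\emptyset$. Some clone contains at least $\sigma|U_0|$ of these cells, and it carries a cluster disjoint from $x^*(C_t)$. No cell of $R_t\setminus U_0$ shows a mutation of that cluster. By (4.2), removing $U_0$ lowers $|x(R_t)|$ by at least

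$$\frac{\gamma n}{12}\min\left\{\frac{aL|U_0|}m,\,1\right\}>\frac{L^{1/4}n}{m}\,|U_0|=\kappa|U_0| .$$

The inequality holds because $L^{1/4}=o(L)$ and $L^{1/4}|U_0|/m=o(1)$. This contradicts the minimality of $R_t$. So $x^*(R_t)=x^*(C_t)$ on $V'$, and also on $V$ because $V'$ meets every cluster. □

**Proposition 4.2.3.** *If $T>1$, Algorithm 1 returns the clones with probability $1-o(1)$, and the labels determine the inclusions among their mutation sets.*

*Proof.* The sets $R_t$ depend only on the columns in $V'$. After conditioning on these columns, Proposition 4.1.3 applies to each of the $mh$ pairs $(c,R_t)$. With probability $1-o(1)$, every cell of $C_u$ receives the label $\{t:x^*(C_u)\subseteq x^*(C_t)\}$. The label of $C_u$ then contains that of $C_v$ if and only if $x^*(C_u)\subseteq x^*(C_v)$. In particular, different clones have different labels. □

**Remark.** Suppose that all $\pi_{ij}=O(\bar p)$, as with uniform noise, and take $f(N)=0^N$. Then $Z_{\rm in}$ is a sum of independent Bernoulli variables with total mean $o(n/m)$. The same proof gives exact recovery for every $a>0$ and $b>1$. The barrier at $a=1/2$ is thus caused by entries that are *less* noisy than the bound.

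## 4.3 Time complexity

Line 2 is a semidefinite program [15]. Lemma 4.2.1 tolerates an additive error of one in the objective and in the norm constraint, so polynomial time suffices.

Line 5 requires one minimum cut per component [17]. Connect a source to each cell of $S_t$ with capacity $\kappa$, each cell to its observed mutations in $V'$ with infinite capacity, and each mutation to a sink with capacity one. The best cut leaving exactly the cells $S$ on the source side has value $\kappa(|S_t|-|S|)+|x(S)\cap V'|$.

In line 6, the expectations in (4.1) are affine in each Bernoulli mean. It is therefore enough to impose them for $N=r+\mathrm{Bin}(r',\bar p)$ with $s_0\le r+r'\le m$. These are $O(m^2)$ convex constraints on $f(1),\dots,f(m)$. By Proposition 4.1.2 the feasible set contains a cube of side $m^{-T}$, and it lies in a cube of polynomial side. The ellipsoid method finds a feasible point in polynomial time. This completes part 1 of Theorem 2.1.1.

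# Chapter 5. Statistical barriers

This Chapter proves part 2 of Theorem 2.1.1. Section 5.1 turns a polynomial into two hypotheses that differ in the clone of one cell, and Section 5.2 chooses a polynomial for each term of $T$.

## 5.1 Hiding the clone of one cell

Let $s=\lceil\sigma m\rceil$. Split the cells into a set $A$ of size $s$, one cell $c$, and the rest $A'$. Each mutation is independently *shared* or *private*, with probability $1/2$ each. The cells of $A$ carry the shared mutations, and those of $A'$ carry all mutations. The cell $c$ belongs to the clone of $A$ under hypothesis 0, and to the clone of $A'$ under hypothesis 1.

We set $\pi_{ij}=\bar p$ everywhere, except that each shared column independently draws a pair $(r,e)$. It then sets $\pi_{ij}=1$ on a uniformly random $r$-subset of $A$, and sets $\pi_{cj}=1$ if $e=1$. The law of $(r,e)$ may depend on the hypothesis. All these choices are made before the noise acts. Since $\sigma,\gamma<1/2$, the instance is admissible with probability $1-o(1)$ whenever $n\to\infty$.

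The columns of $D$ are independent and identically distributed. Let $N$ be the number of ones of a column in $A$. Given $(d_{cj},N)$, the column has the same law under both hypotheses. Let $P_0$ and $P_1$ be the two laws of this pair.

It suffices to show that $P_0^{\otimes n}$ and $P_1^{\otimes n}$ are at total variation distance $o(1)$. Any algorithm then misplaces $c$ with probability at least $1/2-o(1)$ under one of the hypotheses, and by averaging on some fixed admissible instance.

For a real polynomial $G(z)=\sum_{N\le K}G_Nz^N$ with $K\le s$, define

$$H(w)=\frac{G(z)-1}{(p+\bar pz)^s},\qquad z=\frac{pw}{1-\bar pw}.$$

Since $p+\bar pz=p/(1-\bar pw)$, this is a polynomial $\sum_{r\le s}H_rw^r$. Let $\|H\|_1=\sum_r|H_r|$ and

$$q_N=\max_{0\le r\le K}\mathbb P\left[r+\mathrm{Bin}(s-r,\bar p)=N\right].$$

**Lemma 5.1.1.** *If $\bar p\|H\|_1\le p/4$, the laws of $(r,e)$ can be chosen so that*

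$$(P_1-P_0)(1,N)=-(P_1-P_0)(0,N)=\frac{\bar p}2G_N,\qquad \chi^2(P_0\|P_1)\le\frac{4(K+1)\bar p^2}{p}\sum_{N\le K}\frac{G_N^2}{q_N}.$$

*Proof.* Given $r$, the generating function of $N$ is $Q_r(z)=z^r(p+\bar pz)^{s-r}$. Since $w=z/(p+\bar pz)$, the definition of $H$ says that $\sum_rH_rQ_r=G-1$.

Let $\xi_r=\bar pH_r/p$, so that $2\sum|\xi_r|\le1/2$. Choose a probability vector $(\omega_r)_{0\le r\le s}$ with $\omega_r\ge2|\xi_r|$ for all $r$, and $\omega_r\ge1/(2K+2)$ for $r\le K$. Under hypothesis 1, give probability $\omega_r/2$ to both $(r,0)$ and $(r,1)$. Under hypothesis 0, give them $\omega_r/2+\xi_r$ and $\omega_r/2-\xi_r$ respectively.

Let the variable $y$ mark $d_{cj}$. Changing $e$ from 0 to 1 adds $y-(p+\bar py)=p(y-1)$ to the generating function of $d_{cj}$. The generating function of $P_1-P_0$ is therefore

$$\underbrace{\tfrac12\,\bar p\,(y-1)}_{\text{private}}+\underbrace{\tfrac12\,p\,(y-1)\sum_r\xi_rQ_r(z)}_{\text{shared}}=\frac{\bar p}2(y-1)G(z).$$

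This is the first claim. For $N\le K$, the shared columns alone give $P_1(0,N),P_1(1,N)\ge p\,q_N/(8K+8)$. Summing $(P_1-P_0)^2/P_1$ gives the second. □

## 5.2 The four barriers

**Proposition 5.2.1.** *If $T<1$, the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ can be made $o(1)$. If $a<1/2$, it can be made zero for every $n$.*

*Proof.* We apply Lemma 5.1.1, recalling that $n\chi^2(P_0\|P_1)\to0$ is sufficient.

*Case $2a<1$.* Take $G=0$. Then $H(w)=-((1-\bar pw)/p)^s$, and

$$\|H\|_1=\left(\frac{1+\bar p}{1-\bar p}\right)^s=m^{2a+o(1)}.$$

Thus $\bar p\|H\|_1\to0$, and $P_0=P_1$.

*Case $b<1$.* Take $G=1$, so that $H=0$. The distance between the products is at most $n\bar p/2\to0$.

*Case $a+b<2$.* Take again $G=1$, with $K=0$. Since $q_0=p^s=m^{-a+o(1)}$, we get $n\chi^2\le m^{a+b-2+o(1)}\to0$.

*Case $\Phi<1$.* There are $\epsilon>0$ and $g,t$ as in Definition 2.1.1 such that $|g|\ge e^{-t(1-4\epsilon)}$ on a subinterval of $[-1,0]$ of positive length. By continuity, there is $0<\eta\le\min\{1,\epsilon/a\}$ such that $|g|\le e^{-t(W-\epsilon)}$ for $|z|\le1+\eta$. These choices do not depend on $m$. Define

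$$g_m(z)=\left(g(z)\overline{g(\bar z)}\right)^{\lfloor L/(2t)\rfloor},\qquad I=\int_{-1}^0g_m,\qquad G(z)=\frac1I\int_z^0g_m .$$

The polynomial $g_m$ is real, and nonnegative on the real axis. Hence $I=\Omega(m^{-1+4\epsilon})$. Also $|g_m|=O(m^{\epsilon-W})$ for $|z|\le1+\eta$. The real polynomial $G$ has degree $K=O(L)$, with $G(0)=0$ and $G(-1)=1$.

On the segment from $0$ to $z$ we have $F\ge F(z)$. On the segment from $-1$ to $z$ we have $B\ge B(z)-a\eta$. Integrating along these segments gives, for $|z|\le1+\eta$,

$$|G(z)|=O\left(m^{1-3\epsilon-F(z)}\right),\qquad |G(z)-1|=O\left(m^{1-2\epsilon-B(z)}\right). \tag{5.1}$$

We first check the hypothesis of Lemma 5.1.1. If $|w|=1+\eta/2$, then $|z|\le1+\eta$ and $|p+\bar pz|^s=(1+o(1))m^{-B(z)}$. By (5.1), $|H(w)|=O(m^{1-2\epsilon})$. Cauchy's estimate gives $|H_r|=O(m^{1-2\epsilon})(1+\eta/2)^{-r}$, so $\bar p\|H\|_1\to0$.

We now bound the divergence. Let $\lambda=aL$. By (5.1) and Cauchy's estimate, for every $0<\varrho\le1$,

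$$G_N^2\le O\left(m^{2-b-6\epsilon}\right)\cdot\underbrace{e^{-\lambda(1-\varrho^2)}\varrho^{-2N}}_{(*)} .$$

For $r,k=O(L)$ we have, uniformly, $\mathbb P[\mathrm{Bin}(s-r,\bar p)=k]=(1+o(1))e^{-\lambda}\lambda^k/k!$. We distinguish two ranges of $N\le K$.

- If $1\le N\le\lambda$, take $\varrho^2=N/\lambda$ and $r=0$. By Stirling's formula, $(*)=e^{N-\lambda}(\lambda/N)^N=O(\sqrt L)\,q_N$.
- If $N>\lambda$, take $\varrho=1$ and $r=N-\lfloor\lambda\rfloor$. Then $(*)=1$ and $q_N=\Omega(L^{-1/2})$.

Since $G_0=0$, in all cases $G_N^2/q_N\le m^{2-b-6\epsilon+o(1)}$. Lemma 5.1.1 yields $n\chi^2\le m^{-6\epsilon+o(1)}\to0$. □

This completes the proof of Theorem 2.1.1.

**Remark.** The first case also applies to small samples: $P_0=P_1$ is achievable whenever $\bar p\,((1+\bar p)/p)^s\le p/4$. For $\bar p=0.02$ this covers all $s\le62$, whatever the number of mutations. For comparison, the realistic parameters of [1, Section 5.8] are $\bar p\approx0.02$ and about 45 cells in total.

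**Remark.** Independence is essential for $1/2<a<1$. Start from uniform noise, and let an adversary restore erased ones after seeing $D$. Under hypothesis 0, consider the shared columns with no one in $A\cup\{c\}$. The adversary restores $d_{cj}$ in each of them with probability $\bar p/p^{s+1}$, which is at most one when $a<1$. This moves mass $\bar p/2$ from $(0,0)$ to $(1,0)$ and makes $P_0=P_1$. Against such an adversary, exact recovery is impossible for all $a<1$.

# Chapter 6. Conclusions

For clones and mutation clusters of linear size, we determined the region in which a bound on the strength of independent destructive noise guarantees exact recovery. Each mutation must be expected about $\frac12\ln m$ times in every clone that carries it, and below this level no number of mutations helps in the worst case. Above it, the trade-off between coverage and mutations is given by $T(a,b)=1$. Benfatti [1, Section 5.7] distinguishes statistical from computational barriers; in our model the two coincide.

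We did not treat the boundary $T=1$, and we have no closed form for $\Phi$. The algorithm is polynomial, but its guarantee is asymptotic and we have not tested it on data. Allowing a small rate of false positives, or clones of sublinear size, are natural next steps.
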